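\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}(\lambda)}
\newcommand{\modp}{~\mathrm{mod}~}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Aux}{\mathsf{Aux}}
\newcommand{\GSW}{\mathsf{GSW}}
\newcommand{\LWE}{\mathsf{LWE}}
\newcommand{\Boot}{\mathsf{Boot}}
\newcommand{\Mask}{\mathsf{Mask}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Mat}{\mathsf{Mat}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\PRF}{\mathsf{PRF}}
\newcommand{\prt}{\mathsf{par}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\mk}{\mathsf{mk}}
\newcommand{\ek}{\mathsf{ek}}
\newcommand{\gk}{\mathsf{gk}}
\newcommand{\hint}{\mathsf{ht}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfx}{\mathbf{x}}
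\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\title{\LARGE\bf Succinct Single-Key Streaming Functional Encryption from Learning With Errors:\\ Output Disclosure for Nonlinear Dynamic Controllers with Model-Free Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anomaly detector in an encrypted control system should learn one output of a dynamic system and nothing else. The zero-dynamics method discloses such an output without decryption, but only for linear systems, and its sensor must know the model and run a system of comparable order. We remove these restrictions, assuming that Learning With Errors (LWE) is hard with a quasi-polynomial modulus. For any system whose update is a Boolean circuit, a single evaluation key lets the network compute the output at every step, with no return channel and for any polynomial horizon. The network learns nothing more about the measurements, even if they are chosen adaptively. The sensors share a secret seed and know only the dimensions of the circuit. Their work per step is a fixed polynomial in the security parameter times the sum of the input length, the output length, and the depth of one update. It has no other dependence on the number of states or gates. This is a succinct single-key streaming functional encryption scheme. We apply it to nonlinear digital controllers with secret parameters, so that only the alarm is disclosed and the actuator can verify its input. The results are asymptotic, and no practical efficiency is claimed.
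\end{abstract}

\section{Introduction}
Encrypted control allows a plant to hand its control computations to an untrusted network \cite{KogiFuji15,DaruAlex21}. The arrangement is useful when the plant side does less than the network: the sensors encrypt, the actuator decrypts, and the model and the controller state stay elsewhere. A plant must also be monitored for faults and attacks, and encryption hides the very signals that a detector needs. One can ask a key holder to take part in each decision \cite{AlexBurb22}, or run a statistical test on the ciphertexts whose power is traded against the strength of the encryption \cite{AlisKimj25}.

Jang, Lee, Kim, Tanaka, and Shim \cite{JangLeej24} proposed to let the encrypted controller disclose its residue signal by itself. They observed that the \emph{masking terms} of Learning With Errors (LWE) ciphertexts follow a dynamics of their own, independent of the messages, and they used the zero-dynamics to hold the masking term of the residue at zero. The method was extended to multi-input multi-output observers in \cite{JangLees25}. It has two structural limits. First, the disclosed signal is linear in the measurements, and a linear residue can determine the whole trajectory (Remark~\ref{rem:residue}). Second, the sensor runs the zero-dynamics, so it must know the model and maintain a state whose dimension is the order of the controller minus its relative degree. Disclosure is thus obtained by repeating at the sensor a computation like the one that was outsourced. This raises the question of whether a dynamic system can be made to disclose an output by sensors that \emph{neither know it nor keep up with it}.

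In this paper, we answer this question affirmatively for every digital system, assuming LWE with a quasi-polynomial modulus. Let one update be a Boolean circuit of depth $d$ with $n_y$ input bits and $n_r$ disclosed bits, and let $\lambda$ be the security parameter. The network receives one evaluation key, once. The sensors, which share a secret seed, then spend time
\begin{equation}\label{eq:cost}
(d+n_y+n_r)\cdot\poly
\end{equation}
per step, however many states and gates the system has. The network obtains the output in the same step, and its view can be simulated from that output. Furthermore, we use the scheme to implement nonlinear controllers and stateful detectors with secret parameters, disclosing only the alarm. This includes the goal left open for observers in \cite{JangLees25}.

In cryptographic terms, the problem is that of streaming functional encryption \cite{GuanKorb23}. It has been constructed from general-purpose functional encryption or obfuscation \cite{GuanKorb23,DattGuan24} and, for a bounded number of keys, from minimal assumptions \cite{BhusKorb24}. In these schemes, the cost of encrypting a sample grows with the length of the state. Garbling with a large persistent memory can avoid this cost by using indistinguishability obfuscation \cite{CaneHolm16}. From LWE, encryption time independent of the circuit size is known for a \emph{static} function of one input \cite{GoldKala13,QuacWee18}, and circular security also removes the dependence on the depth \cite{HsieLin23}. The closest construction is the laconic function evaluation of Abram, Malavolta, and Roy \cite{AbraMala25}, which hashes each layer of a circuit and sends a message per layer that is independent of the width. It treats one input that is given in full, and its encryptor uses a digest of the function. We claim nothing new for the static case. To the best of our knowledge, ours is the first streaming scheme from LWE whose encryption cost is independent of the length of the state.

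We keep the viewpoint of \cite{JangLeej24}, that disclosure is a control problem for the masking terms. The homomorphic authentication technique of \cite{IshaLi24,IshaLi25,MeyeOrla25} gives masking terms that remain independent of the data under nonlinear operations, but following them is as costly as running the system. Two steps remove this cost. First, after each layer of gates, the network steers all masking terms back to a form that is described by one short key. The refresh of \cite{HsieLin23} is similar in spirit, and we avoid its circularity by using two chains of keys that run in opposite directions in time. Second, since the masking terms do not depend on the data, the sensors can transmit a reset of the whole state \emph{in advance}, one component at a time. The reset makes all model-dependent quantities periodic, so that they fit in a finite key.

Section~\ref{sec:problem} collects the tools and states the problem. Section~\ref{sec:main} constructs the scheme and proves its correctness and security. Section~\ref{sec:application} treats feedback controllers, and Section~\ref{sec:conclusion} concludes.

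\textit{Notation:}
For even $q$, let $\bbZ_q:=\bbZ\cap[-q/2,q/2)$, and let $a\modp q$ be the representative of $a$ in $\bbZ_q$. The norm $\|\cdot\|$ is the largest absolute value of an entry, $[a;b]$ is vertical concatenation, $\mathbf{1}$ is the all-ones vector, and $\oplus$ is exclusive or. Each occurrence of $\poly$ is a fixed polynomial that does not depend on the system or the horizon. In contrast, a \emph{polynomially bounded} quantity may grow as any polynomial in $\lambda$. An algorithm is efficient if it runs in probabilistic polynomial time, and adversaries may be non-uniform. Two experiments are indistinguishable if every efficient adversary has negligible, i.e., $\lambda^{-\omega(1)}$, advantage in telling them apart. Pseudorandom means indistinguishable from uniform. Circuits consist of constants and gates $(w,\bar w)\mapsto\epsilon\oplus w\bar w$ with $\epsilon\in\{0,1\}$, whose two inputs may coincide. All statements are for sufficiently large $\lambda$.

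\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{LWE based homomorphic operations}
We fix the parameters
\begin{equation*}
N:=\lambda,\quad \kappa:=\lceil\log_2\lambda\rceil^4,\quad p:=2^\kappa,\quad q:=p^3,\quad m:=3\kappa(N+1),\quad h:=3N.
\end{equation*}
Our only hardness assumption is LWE \cite{Rege09}, in its short-secret form \cite{ApplCash09}.

\begin{asm}\label{asm:lwe}
There is an efficiently samplable distribution $\chi$ on $\bbZ\cap[-\lambda,\lambda]$ such that $(B,\,s^\top B+e^\top\modp q)$ is pseudorandom for every polynomially bounded $k$, where $B\in\bbZ_q^{N\times k}$ is uniform, $s\sim\chi^N$, and $e\sim\chi^k$.
\end{asm}

An \emph{LWE key} is a vector $\nu=[-s;1]$ with $s\sim\chi^N$. Let $G:=I_{N+1}\otimes[1,2,\ldots,q/2]$, which has $m$ columns, and let $G^{-1}(A)$ be the binary matrix with $GG^{-1}(A)=A\modp q$. Following \cite{GentSaha13}, a bit $\sigma$ is encrypted as
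\begin{equation*}
\GSW_\nu(\sigma):=[B;\,s^\top B+e^\top]+\sigma G\modp q,
\end{equation*}
with fresh $B$ and $e$ as in Assumption~\ref{asm:lwe} for $k=m$. Strings are encrypted bit by bit. The last column of $\GSW_\nu(\sigma)$ is an ordinary LWE ciphertext, denoted by $\LWE_\nu(\sigma)$. For $\bfc\in\bbZ_q^{N+1}$, let $\Dec_\nu(\bfc):=1$ if $|\nu^\top\bfc\modp q|>q/4$, and $\Dec_\nu(\bfc):=0$ otherwise.

We say that a pair $(A,\eta)\in\bbZ_q^{(N+1)\times m}\times\bbZ_q^{1\times m}$ \emph{represents} $\sigma$ with error $E$ if
\begin{equation*}
\|\eta-\nu^\top(A-\sigma G)\modp q\|\le E.
\end{equation*}
For example, $(\GSW_\nu(\sigma),0)$ represents $\sigma$ with error $\lambda$. The following lemma is from \cite{GentSaha13,BoneGent14}.

\begin{lem}\label{lem:eval}
Let $\phi$ be a circuit of depth $D$ with one output. From bits $\sigma_i$ and pairs $(A_i,\eta_i)$ that represent them with error $E$, one can compute a pair $(A_\phi,\eta_\phi)$ that represents $\phi(\sigma)$ with error $(m+1)^DE$, in time $\poly$ per gate and without $\nu$. The matrix $A_\phi$ depends only on $\phi$ and the $A_i$, and is computed from the $A_i$ by a circuit of depth $O(D\log\lambda)$ with $\poly$ gates per gate of $\phi$.
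\end{lem}
\begin{proof}
A constant $\sigma$ is represented by $(\sigma G,0)$, and a negation by $(G-A,-\eta)$. If $\eta_i=\nu^\top(A_i-\sigma_iG)+e_i^\top$ for $i=1,2$, then
\begin{equation*}
\eta_1G^{-1}(A_2)+\sigma_1\eta_2=\nu^\top\big(A_1G^{-1}(A_2)-\sigma_1\sigma_2G\big)+e_1^\top G^{-1}(A_2)+\sigma_1e_2^\top\modp q.
\end{equation*}
Hence a product multiplies the error by at most $m+1$. The matrix $A_1G^{-1}(A_2)$ is computed in depth $O(\log\lambda)$, because iterated integer addition and integer multiplication have circuits of logarithmic depth.
\end{proof}

Lemma~\ref{lem:eval} yields Gentry's bootstrapping \cite{Gent09} from a key $\nu$ to another key $\nu^+$. There are circuits $\Boot_0$ and $\Boot_1$ of size $\poly$ such that
\begin{equation}\label{eq:boot}
\Dec_{\nu^+}\big(\Boot_\epsilon(\GSW_{\nu^+}(\nu),\bfc,\bar\bfc)\big)=\epsilon\oplus\Dec_\nu(\bfc)\Dec_\nu(\bar\bfc)
\end{equation}
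always holds. Indeed, the right-hand side has depth $O(\log\lambda)$ in the bits of $(\nu,\bfc,\bar\bfc)$. Apply Lemma~\ref{lem:eval} with $\eta_i=0$, using the matrices $\GSW_{\nu^+}(\nu)$ and the matrix $\sigma G$ for each bit $\sigma$ of $(\bfc,\bar\bfc)$, and return the last column of $A_\phi$. Then $\eta_\phi=0$, and the error is $2^{O(\log^2\lambda)}<q/4$.

Finally, define the rounding $[a]_p:=\lfloor a/p^2\rfloor\modp p$, entrywise for vectors. It depends only on $a\modp q$, and $[a+p^2c]_p=[a]_p+c\modp p$. We call $a$ \emph{safe} if $[a+e]_p=[a]_p$ for all integers $|e|\le3\lambda^2p$. For a uniform $a\in\bbZ_q$,
\begin{equation}\label{eq:safe}
\Pr[a\text{ is not safe}]\le6\lambda^2/p,
\end{equation}
which is negligible.

\subsection{Standard cryptographic tools}
The following tools exist under Assumption~\ref{asm:lwe}.
\begin{itemize}
\item \emph{Pseudorandom functions} \cite{GoldGold86}. For a uniform $\sfk\in\{0,1\}^\lambda$, the function $\PRF_\sfk$ from $O(\lambda)$ bits to $\lambda$ bits is computable in time $\poly$, and oracle access to it is indistinguishable from access to a random function.
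\item \emph{Garbling} \cite{Yao86,LindPink09}. Given a circuit $\Gamma(\zeta,c)$ and a secret input $\zeta$, one can generate, in time $\poly$ per gate, a garbled circuit and two $\lambda$-bit \emph{labels} for each bit of $c$. The garbled circuit and the labels selected by $c$ yield $\Gamma(\zeta,c)$. For every $(\zeta,c)$, they are indistinguishable from the output of an efficient simulator that is given only $\Gamma$ and $\Gamma(\zeta,c)$.
\item \emph{Identity based encryption (IBE)} \cite{CashHofh10,MiccPeik12}. With a public key, one can encrypt a label to any identity of $O(\lambda)$ bits. A master key generates a key for each identity, which decrypts correctly except with negligible probability. All algorithms take time $\poly$. For an identity fixed before the public key is drawn, encryptions of any two labels are indistinguishable, even given the keys of other identities.
\end{itemize}

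\subsection{Problem formulation}
Consider a digital dynamic system
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),y(t)),\qquad r(t)=g(x(t),y(t)),\qquad x(0)=0,
\end{equation}
with state $x(t)\in\{0,1\}^n$, measurement $y(t)\in\{0,1\}^{n_y}$, and output $r(t)\in\{0,1\}^{n_r}$ to be disclosed. The map $(f,g)$ is given by a circuit $\Sigma$ with $d\ge1$ layers of gates, each of which reads only the preceding layer. The inputs form layer $0$, the outputs are in layer $d$, and each layer has at most $n_w$ wires. Any circuit can be put in this form by copying wires through $w=ww$ and generating constants from $0=w(1\oplus ww)$. We call $(n_w,d,n_y,n_r)$ the \emph{profile}. It is public and polynomially bounded. Secret parameters and initial states are treated in Section~\ref{sec:application}.

A \emph{disclosure scheme} operates as follows.
\begin{itemize}
\item The operator generates a public key $\pk$ and a master key $\mk$. From these and $\Sigma$, it derives an evaluation key $\ek$, which contains $\Sigma$, and gives it to the network. It takes no further part.
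\item The sensors know $\pk$, the profile, and a common secret seed that is uniform in $\{0,1\}^\lambda$. At time $t<2^\lambda$, the sensor that measures the bit $y_i(t)$ sends a ciphertext $\Enc_{t,i}(y_i(t))$. One of the sensors also sends a string $\Aux_t$ that depends on no measurement. The sensors receive nothing and keep no state other than $t$.
\item The network updates its own state from $\pk$, $\ek$, and these messages, and outputs a value for $r(t)$.
\end{itemize}
In a feedback loop, and under sensor attacks, the measurements depend on earlier ciphertexts. We therefore let the adversary choose them.

\begin{defn}\label{def:security}
In the \emph{real experiment}, the adversary receives $\pk$, chooses one circuit $\Sigma$ with the given profile, and receives $\ek$. Then, for $t=0,\ldots,T-1$, it chooses $y(t)$ and receives $\Aux_t$ and all $\Enc_{t,i}(y_i(t))$. In the \emph{ideal experiment}, the messages of time $t$ are instead produced by a stateful simulator that has been given only $\pk$, $\ek$, and $r(0),\ldots,r(t)$. The scheme is \emph{correct} if the network's algorithm outputs $r(t)$ for all $t<T$ in the real experiment, except with negligible probability. It is \emph{secure} if there is an efficient simulator for which the two experiments are indistinguishable. Both are required for every efficient adversary and every polynomially bounded $T$, which is not known to the scheme.
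\end{defn}

\begin{prob}\label{prob}
Construct a correct and secure disclosure scheme in which the work of the sensors per step is bounded by \eqref{eq:cost}, independently of $n$, $n_w$, and $T$.
\end{prob}

\begin{rem}\label{rem:residue}
A nonlinear output is needed even for linear plants. The observer based controller in \cite[Section~V]{JangLeej24}, for plant matrices $(A_p,B_p,C_p)$ and public gains $K$ and $L$, can be rewritten in terms of its residue $r(t)$ as
\begin{equation*}
x(t+1)=(A_p+B_pK)x(t)+Lr(t),\qquad y(t)=C_px(t)+r(t),\qquad u(t)=Kx(t).
\end{equation*}
Since $A_p+B_pK$ is Schur stable, anyone who sees $r(t)$ can run this system from an arbitrary initial state and recover $x(t)$, $y(t)$, and $u(t)$, up to quantization and an exponentially decaying error. This is consistent with \cite[Theorem~2]{JangLeej24}, which bounds the leakage by the residue.
\end{rem}

\section{Proposed Encryption Scheme}\label{sec:main}
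By \eqref{eq:boot}, the network can run \eqref{eq:sys} over ciphertexts. The difficulty is to let it decrypt the resulting ciphertext of $r(t)$, which the sensors cannot compute, and no other ciphertext. For this purpose, each bit $w$ in the network's memory will carry a \emph{tag}
\begin{equation*}
z=wS+b\modp p\in\bbZ_p^h,
\end{equation*}
where $b$ is the masking term. We split vectors of length $h$ into three blocks of length $N$, as $S=[S^{(1)};S^{(2)};S^{(3)}]$. The \emph{tag key} $S$ has independent blocks, with $S^{(1)},S^{(2)}\sim\chi^N$ and $S^{(3)}$ uniform in $\{0,1\}^N$. The network knows $w$ and $z$. A sensor that knows $S$ and $b$ can address one message to the holder of a tag of $0$ and another to the holder of a tag of $1$, without knowing $w$. Our task is to keep $b$ easy to compute.

\subsection{Dynamics of the masking terms}
We first multiply tags so that the new masking term does not depend on the bits. The identity below is that of \cite{IshaLi24,IshaLi25,MeyeOrla25}, written as a bilinear form so that plain LWE suffices, and combined with the rounding and lifting of \cite{BoylKohl19}.

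Let $\theta=(M_1,\ldots,M_h,\varrho)$ be uniform, with $M_l\in\bbZ_q^{N\times N}$ and $\varrho\in\bbZ_q$. A \emph{gate key} $\gk$ from $S$ to another tag key $S^+$ consists of $\theta$ and, for $l=1,\ldots,h$,
\begin{equation*}
\alpha_l=M_l^\top S^{(1)}+e_l,\qquad \beta_l=M_lS^{(2)}+e_l',\qquad \gamma_l=\alpha_l^\top S^{(2)}+e_l''+p^2S_l^+
\end{equation*}
modulo $q$, with independent errors drawn from $\chi$. Define two vectors in $\bbZ_p^h$ by their entries
\begin{align}
\Mul(\gk;w,z;\bar w,\bar z)_l&:=\big[z^{(1)\top}M_l\bar z^{(2)}-w\alpha_l^\top\bar z^{(2)}-\bar wz^{(1)\top}\beta_l+w\bar w\gamma_l+\varrho\big]_p,\label{eq:mul}\\
P_\theta(b,\bar b)_l&:=\big[b^{(1)\top}M_l\bar b^{(2)}+\varrho\big]_p.\label{eq:P}
\end{align}

\begin{lem}\label{lem:mul}
(a) Let $z=wS+b\modp p$ and $\bar z=\bar wS+\bar b\modp p$. If $\|b\|,\|\bar b\|<p/2-\lambda$ and the $h$ numbers rounded in \eqref{eq:P} are safe, then
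\begin{equation*}
\Mul(\gk;w,z;\bar w,\bar z)=w\bar wS^++P_\theta(b,\bar b)\modp p.
\end{equation*}
(b) Under Assumption~\ref{asm:lwe}, $\gk$ is pseudorandom for every fixed $S^+$.
\end{lem}
\begin{proof}
(a) The norm bounds imply $b=z-wS$ and $\bar b=\bar z-\bar wS$ over $\bbZ$. Substituting these in \eqref{eq:P}, the number rounded in \eqref{eq:mul} exceeds the one rounded in \eqref{eq:P}, modulo $q$, by
\begin{equation*}
p^2w\bar wS_l^+-we_l^\top\bar z^{(2)}-\bar wz^{(1)\top}e_l'+w\bar w(e_l^\top S^{(2)}+e_l'').
\end{equation*}
The last three terms have total magnitude at most $\lambda^2p+\lambda^3+\lambda\le3\lambda^2p$, so the claim follows from safety.

(b) The pairs $(M_l,\alpha_l)$ are LWE samples with the secret $S^{(1)}$, and the rest of $\gk$ can be generated from them without $S^{(1)}$. Hence the $\alpha_l$ may be replaced with uniform vectors. Then $(M_l,\beta_l)$ and $(\alpha_l,\gamma_l-p^2S_l^+)$ are LWE samples with the secret $S^{(2)}$.
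\end{proof}

The masking terms thus follow the autonomous nonlinear dynamics \eqref{eq:P}. We will steer them to the form
\begin{equation}\label{eq:mask}
\Mask(A,\mu):=[A\nu+\rho\mathbf{1}]_p\in\bbZ_p^h,
\end{equation}
where $A\in\bbZ_q^{h\times(N+1)}$ is a public \emph{matrix term}, and the \emph{masking key} $\mu=(\nu,\rho)$ consists of an LWE key and a uniform $\rho\in\bbZ_q$. One masking key will serve all tags at a time. The following observation is from \cite{BanePeik12}.

\begin{lem}\label{lem:lwr}
Under Assumption~\ref{asm:lwe}, for polynomially many independent uniform $A_i$ and one masking key $\mu$, the collection of pairs $(A_i,\Mask(A_i,\mu))$ is pseudorandom.
\end{lem}
\begin{proof}
By \eqref{eq:safe}, all entries of the vectors $A_i\nu+\rho\mathbf{1}$ are safe except with negligible probability, and then adding errors from $\chi$ before rounding changes nothing. With these errors, the vectors are pseudorandom given the $A_i$ by Assumption~\ref{asm:lwe}. Rounding maps the uniform distribution on $\bbZ_q$ to that on $\bbZ_p$.
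\end{proof}

The steering uses one LWE key both to encrypt a string and to represent the bits of its ciphertext. This technique is due to \cite{BrakTsab17}; see \cite{QuacWee18,AbraMala25} for additive sharings of the type in the next lemma. Let $\xi$ be a string of a fixed length $\poly$. Let $R$ be a public list of uniform matrices $R_\iota\in\bbZ_q^{(N+1)\times m}$, one for each bit of an encryption of $\xi$. A \emph{hint} for $\xi$ under $\mu=(\nu,\rho)$ is $\hint=(\Psi,\{\eta_\iota\},\rho)$, where
\begin{equation*}
\Psi=\GSW_\nu(\xi),\qquad \eta_\iota=\nu^\top(R_\iota-\Psi_\iota G)+e_\iota^\top\modp q,\qquad e_\iota\sim\chi^m,
\end{equation*}
and $\Psi_\iota$ is the $\iota$-th bit of $\Psi$. Both $R$ and $\hint$ have size $\poly$.

\begin{lem}\label{lem:shift}
Consider circuits $\phi$ of size $\poly$ and depth $O(\log\lambda)$ that map $\xi$ to $\bbZ_p^h$. There are deterministic algorithms $\Mat$ and $\Shift$, running in time $\poly$, with the following properties.

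(a) Let $A=\Mat(R,\phi)\in\bbZ_q^{h\times(N+1)}$. If all entries of $A\nu+\rho\mathbf{1}$ are safe, then
\begin{equation*}
\Shift(R,\phi,\hint)=\Mask(A,\mu)-\phi(\xi)\modp p.
\end{equation*}
(b) Under Assumption~\ref{asm:lwe}, $(R,\hint)$ is pseudorandom for every fixed $\xi$.
\end{lem}
\begin{proof}
(a) Fix $l$, and write the $l$-th entry of $\phi$ in binary as $\phi_l=\sum_{i=1}^\kappa2^{i-1}\phi_{l,i}\modp p$. Apply Lemma~\ref{lem:eval} to each $\phi_{l,i}$ and the matrices in $\Psi$, with zero row vectors. Take the column $m-\kappa+i$ of the resulting matrix, and let $F(\Psi)\in\bbZ_q^{N+1}$ be the sum of these columns over $i$. Since the entry $m-\kappa+i$ of $\nu^\top G$ is $p^22^{i-1}$,
\begin{equation*}
\nu^\top F(\Psi)=p^2\phi_l(\xi)+e\modp q,\qquad |e|\le2^{O(\log^2\lambda)}.
\end{equation*}
Let $F_1,\ldots,F_m$ be the entries of $G^{-1}(F(\Psi))$. By Lemma~\ref{lem:eval}, they are computed from the bits of $\Psi$ by circuits of size $\poly$ and depth $O(\log^2\lambda)$ that depend only on $\phi$ and $l$. The pair $(R_\iota,\eta_\iota)$ represents the known bit $\Psi_\iota$ with error $\lambda$. A second use of Lemma~\ref{lem:eval} therefore gives pairs $(R_{F_j},\eta_{F_j})$ that represent $F_j$ with error $2^{O(\log^3\lambda)}$.

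Let $a$ be the sum over $j$ of the $j$-th column of $R_{F_j}$, and let $\zeta$ be the sum over $j$ of the $j$-th entry of $\eta_{F_j}$. Then $a$ depends only on $R$, $\phi$, and $l$, and
\begin{equation*}
\zeta=\nu^\top a-\nu^\top F(\Psi)+e'=a^\top\nu-p^2\phi_l(\xi)+(e'-e)\modp q,
\end{equation*}
where $|e'-e|\le2^{O(\log^3\lambda)}\le p$. Define the $l$-th row of $\Mat(R,\phi)$ as $a^\top$, and the $l$-th entry of $\Shift(R,\phi,\hint)$ as $[\zeta+\rho]_p$. The claim follows from the safety of $a^\top\nu+\rho$.

(b) The distribution is unchanged if we draw $\Psi$ first and set $R_\iota=R_\iota'+\Psi_\iota G$ with uniform $R_\iota'$. Then $\eta_\iota=\nu^\top R_\iota'+e_\iota^\top$. Up to known signs and shifts, $\Psi$ and the pairs $(R_\iota',\eta_\iota)$ are LWE samples with one secret and independent uniform matrices. Replacing them with uniform values makes $(R,\hint)$ uniform.
\end{proof}

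Note that a hint does not depend on $\phi$. One hint can therefore move any number of masking terms.

\subsection{Periodic matrix terms by an advance reset}\label{subsec:reset}
We now consider a system with $W$ state bits, one input bit $w_0$, and period $W$, where $W$ is polynomially bounded. It runs on a faster clock, whose \emph{ticks} are written as $\tau=kW+j$ with $0\le j<W$:
\begin{equation}\label{eq:fast}
w_i(\tau+1)=\epsilon\oplus w_{i_1}(\tau)w_{i_2}(\tau),\qquad w_i(0)=0,\qquad i=1,\ldots,W.
\end{equation}
Here $\epsilon\in\{0,1\}$ and $i_1,i_2\in\{0,\ldots,W\}$ depend only on $(i,j)$. The bits of \eqref{eq:fast} are not secret. At each tick, a sender holds $w_0(\tau)$ and two labels $\ell_0(\tau),\ell_1(\tau)\in\{0,1\}^\lambda$. The network should obtain the label selected by $w_1(\tau)$, and nothing about the other.

The sender draws independent tag keys $S(\tau)$, uniform $b_0(\tau)\in\bbZ_p^h$, uniform $\theta(\tau)$, and masking keys $\mu^-(\tau+1)$, for $\tau\ge0$. It sets $\mu(\tau):=\mu^-(\tau)$ if $\tau$ is not a multiple of $W$, draws a fresh masking key $\mu(kW)$ for each $k\ge1$, and sets $\mu(0):=(0,0)$. Let
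\begin{equation*}
\xi(\tau):=\big(\mu(\tau),\,b_0(\tau),\,S(\tau+1),\,\theta(\tau)\big).
\end{equation*}

The matrix terms $A_1(0),\ldots,A_W(0)$ are independent and uniform. For $j=0,\ldots,W-1$, define recursively
\begin{equation}\label{eq:Adyn}
\begin{split}
\phi_{i,j}(\mu,b_0,S^+,\theta)&:=(1-2\epsilon)P_\theta(b_{i_1},b_{i_2})-\epsilon S^+\modp p,\\
A_i(j+1)&:=\Mat(R,\phi_{i,j}),
\end{split}
\end{equation}
where $b_{i'}$ stands for $\Mask(A_{i'}(j),\mu)$ when $i'\ge1$. The circuit $\phi_{i,j}$ contains at most two matrix terms as constants, and consists of a fixed number of stages of multiplication, iterated addition, and selection of bits. It thus has size $\poly$ and depth $O(\log\lambda)$, uniformly in $i$, $j$, and $W$, and Lemma~\ref{lem:shift} applies. The intended masking terms are
\begin{equation*}
b_i(\tau):=\Mask(A_i(j),\mu(\tau)),\qquad i=1,\ldots,W.
\end{equation*}

The recursion \eqref{eq:Adyn} does not return to $A_i(0)$, so the masking terms must be reset at the end of each period. The required corrections are
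\begin{equation}\label{eq:reset}
\Delta_i(k):=\Mask(A_i(0),\mu(kW))-\Mask(A_i(W),\mu^-(kW))\modp p.
\end{equation}
There are $W$ of them, too many for one tick. However, they do not depend on the data, so they can be spread over the preceding $W$ ticks.

Let $\prt(z)\in\{0,1\}^\lambda$ denote the parities of the entries of $z^{(3)}$, which are unchanged by reduction modulo $p$. The message at the tick $\tau=kW+j$ consists of
\begin{enumerate}
\item[(M1)] the input $w_0(\tau)$ and its tag $z_0(\tau):=w_0(\tau)S(\tau)+b_0(\tau)\modp p$;
\item[(M2)] a gate key $\gk(\tau)$ from $S(\tau)$ to $S(\tau+1)$, formed with $\theta(\tau)$;
\item[(M3)] a hint $\hint(\tau)$ for $\xi(\tau)$ under $\mu^-(\tau+1)$;
\item[(M4)] the correction $\Delta_{j+1}(k+1)$ and the strings $o_\sigma(\tau):=\ell_\sigma(\tau)\oplus\prt(\sigma S(\tau)+b_1(\tau))$ for $\sigma=0,1$.
\end{enumerate}
The network runs \eqref{eq:fast}, stores the corrections of the current period, and updates its tags from $z_i(0)=0$, $i=1,\ldots,W$, by
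\begin{equation}\label{eq:zdyn}
z_i(\tau+1)=(1-2\epsilon)\Mul\big(\gk(\tau);w_{i_1}(\tau),z_{i_1}(\tau);w_{i_2}(\tau),z_{i_2}(\tau)\big)+\Shift(R,\phi_{i,j},\hint(\tau))\modp p,
\end{equation}
further adding $\Delta_i(k+1)$ modulo $p$ when $j=W-1$. At each tick, it outputs $o_{w_1(\tau)}(\tau)\oplus\prt(z_1(\tau))$.

\begin{prop}\label{prop:correct}
Fix $R$, the $A_i(0)$, the system \eqref{eq:fast}, and a number $\bar T$ of ticks. Except with probability $54\lambda^3(W+1)\bar T/p$ over the sender's randomness,
\begin{equation}\label{eq:invariant}
z_i(\tau)=w_i(\tau)S(\tau)+b_i(\tau)\modp p
\end{equation}
holds for all input sequences, all $i$, and all $\tau<\bar T$. In that case, the network outputs $\ell_{w_1(\tau)}(\tau)$ at each tick.
\end{prop}
\begin{proof}
Consider the following conditions for all $i$ and all $\tau<\bar T$, none of which involves the inputs:
\begin{enumerate}
\item[(i)] $\|b_i(\tau)\|<p/2-\lambda$;
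\item[(ii)] the numbers rounded in $P_{\theta(\tau)}(b_{i_1}(\tau),b_{i_2}(\tau))$ are safe;
\item[(iii)] the numbers rounded in $\Mask(A_i(j+1),\mu^-(\tau+1))$ are safe.
\end{enumerate}
Each entry in (i) is zero or uniform in $\bbZ_p$, and violates the bound with probability at most $(2\lambda+1)/p$. Each number in (ii) and (iii) is uniform in $\bbZ_q$, because its shift $\varrho$ or $\rho$ is independent of the other summand. By \eqref{eq:safe}, each of these at most $3h(W+1)\bar T$ scalar conditions fails with probability at most $6\lambda^2/p$, which gives the stated bound.

Suppose that (i)--(iii) hold. The relation \eqref{eq:invariant} holds for $i=0$ by (M1), and for $i\ge1$ at $\tau=0$ because both sides vanish. If it holds at $\tau$, then by Lemma~\ref{lem:mul}(a) and $w_i(\tau+1)=\epsilon+(1-2\epsilon)w_{i_1}(\tau)w_{i_2}(\tau)$, the first term of \eqref{eq:zdyn} is
\begin{equation*}
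w_i(\tau+1)S(\tau+1)+\phi_{i,j}(\xi(\tau))\modp p.
\end{equation*}
By Lemma~\ref{lem:shift}(a), the second term replaces $\phi_{i,j}(\xi(\tau))$ with $\Mask(A_i(j+1),\mu^-(\tau+1))$. This is $b_i(\tau+1)$ if $j<W-1$, and becomes $b_i(\tau+1)$ after adding \eqref{eq:reset} if $j=W-1$. This proves \eqref{eq:invariant} by induction, and the last claim follows from (M4).
\end{proof}

The next proposition is the main step of the security proof. Each masking key is hidden by a \emph{later} key, whereas each tag key is hidden by an \emph{earlier} one. The strings $o_\sigma$ tie the two chains together, and the proof begins by cutting this tie.

\begin{prop}\label{prop:secure}
Suppose that Assumption~\ref{asm:lwe} holds. Let an efficient adversary receive $R$ and the $A_i(0)$, choose a system \eqref{eq:fast}, and then choose $(w_0(\tau),\ell_0(\tau),\ell_1(\tau))$ adaptively for polynomially many ticks. The messages (M1)--(M4) are indistinguishable from the following simulated ones: $w_0(\tau)$ is unchanged,
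\begin{equation}\label{eq:simo}
o_{w_1(\tau)}(\tau):=\ell_{w_1(\tau)}(\tau)\oplus\prt(z_1(\tau)),
\end{equation}
where $z_1(\tau)$ is computed by the network's algorithm from the earlier messages, and all other components are independent and uniform. In particular, the simulation does not use $\ell_{1-w_1(\tau)}(\tau)$.
\end{prop}
\begin{proof}
By adding ticks, we may assume that there are $KW$ of them. We modify the experiment in three steps.

\textit{Step 1 (outputs).} Let the experiment run the network's algorithm on the messages it has sent. Define $o_{w_1(\tau)}(\tau)$ by \eqref{eq:simo}, and let
\begin{equation}\label{eq:simo2}
o_{1-w_1(\tau)}(\tau):=\ell_{1-w_1(\tau)}(\tau)\oplus\prt(z_1(\tau))\oplus S^{(3)}(\tau).
\end{equation}
These agree with (M4) whenever \eqref{eq:invariant} holds, so the change is negligible by Proposition~\ref{prop:correct}. We keep \eqref{eq:simo} and \eqref{eq:simo2} as definitions from now on, and do not use \eqref{eq:invariant} again.

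\textit{Step 2 (backward in time).} The masking keys now occur only as follows. For $k\ge1$, the key $\mu(kW)$ occurs in the corrections $\Delta_i(k)$ and in the string encrypted by $\hint(kW)$. The key $\mu^-(\tau)$ is the key of $\hint(\tau-1)$. Besides this, it occurs in the $\Delta_i(\tau/W)$ if $W$ divides $\tau$, and in the string encrypted by $\hint(\tau)$ otherwise.

For $k=K,K-1,\ldots,1$, we make two replacements. First, $\hint(kW)$ is either never sent or already uniform, so $\mu(kW)$ occurs only in the $\Delta_i(k)$. We replace these $W$ corrections with uniform vectors by Lemma~\ref{lem:lwr}. The reduction receives the $A_i(0)$ together with the first terms of \eqref{eq:reset}, or uniform vectors in their place, and generates everything else itself.

Second, for $\tau=kW-1,\ldots,(k-1)W$ in this order, we replace $\hint(\tau)$ with a uniform string. At that point, $\mu^-(\tau+1)$ occurs nowhere but as the key of $\hint(\tau)$. Moreover, $\xi(\tau)$ is independent of this key, of $R$, and of the experiment's other random choices for $A_i(0)$, and it involves no choice of the adversary. The reduction can therefore draw $\xi(\tau)$ at the outset and obtain $(R,\hint(\tau))$ as in Lemma~\ref{lem:shift}(b). It then runs the experiment with this $R$, forming the earlier hints with keys that it has drawn itself.

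\textit{Step 3 (forward in time).} All hints and corrections are now uniform. Thus $b_0(\tau)$ occurs only in $z_0(\tau)$, which is therefore uniform and independent of $S(\tau)$. Also, $\theta(\tau)$ occurs only in $\gk(\tau)$. The blocks $S^{(1)}(\tau)$ and $S^{(2)}(\tau)$ occur only in $\gk(\tau)$ and, if $\tau\ge1$, in $\gk(\tau-1)$. Hence Lemma~\ref{lem:mul}(b) allows us to replace $\gk(0),\gk(1),\ldots$ with uniform strings, in this order. After that, $S^{(3)}(\tau)$ occurs only in \eqref{eq:simo2}, which is therefore uniform.

We have reached the simulated messages in polynomially many replacements.
\end{proof}

\subsection{Proposed encryption scheme}
It remains to hide the data, which are public in \eqref{eq:fast}, and to free the sender from the matrix terms in (M4), which depend on the model. We use garbled decryption \cite{GoldKala13} for the former, and labels selected by the evaluation key \cite{SahaSeya10,QuacWee18} for the latter.

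\textit{Encrypted system.} Let $\sk_0,\sk_1,\ldots$ be independent LWE keys. The encrypted input at time $t$ is
\begin{equation}\label{eq:encinput}
\bfy_i(t):=\LWE_{\sk_{td}}(y_i(t)),\quad i=1,\ldots,n_y,\qquad
\Phi_{td+l}:=\GSW_{\sk_{td+l}}(\sk_{td+l-1}),\quad l=1,\ldots,d.
\end{equation}
Replace each gate of type $\epsilon$ in the layer $l$ of $\Sigma$ with $\Boot_\epsilon(\Phi_{td+l},\cdot,\cdot)$. This gives a circuit, the same for all $t$, that maps an encrypted state $\bfx(t)$ and \eqref{eq:encinput} to $\bfx(t+1)$ and an encrypted output $\bfr(t)$. Starting from $\bfx(0)=0$, which decrypts to $0$, induction with \eqref{eq:boot} gives
\begin{equation}\label{eq:decr}
\Dec_{\sk_{td}}(\bfx_i(t))=x_i(t),\qquad \Dec_{\sk_{(t+1)d}}(\bfr_i(t))=r_i(t).
\end{equation}

In layered form, this circuit has depth $d\cdot\poly$ and width $(n_w+d)\poly$. We realize each of its steps on \eqref{eq:fast} in three phases. First, the bits of \eqref{eq:encinput} arrive as $w_0$, one per tick, and are copied to separate state bits. Second, one layer is evaluated per tick, and $\bfx(t+1)$ is left in the place of $\bfx(t)$. Third, the $mn_r$ bits of $\bfr(t)$ appear on $w_1$, one per tick. A state bit that is not being written keeps its value, and one that is never written supplies the constant $0$. With padding, the schedule depends only on the profile, and a step takes
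\begin{equation*}
\Lambda=(d+n_y+n_r)\poly
\end{equation*}
ticks. We take $W$ to be the least multiple of $\Lambda$ that provides enough state bits for every circuit with this profile. Then the realization has period $W$, and $W=(n_w+d)\poly$ since $n_y,n_r\le n_w$.

\textit{Labels.} For each $t$ and each $i\le n_r$, the sender garbles the circuit $(\nu,\bfc)\mapsto\Dec_\nu(\bfc)$ with the secret input $\nu=\sk_{(t+1)d}$. At the tick when a bit of $\bfr_i(t)$ is on $w_1$, the labels of the corresponding bit of $\bfc$ serve as $\ell_0(\tau)$ and $\ell_1(\tau)$. At all other ticks, both labels are zero.

\textit{Removing the model.} The part (M4) depends on the matrix terms only through the string
\begin{equation*}
D_j:=\big(A_1(j),\,A_{j+1}(0),\,A_{j+1}(W)\big),
\end{equation*}
which has $3hm$ bits $D_{j,\iota}$. Let $\Pi(\zeta,D)$ be the fixed circuit of size $\poly$ that computes (M4) from $D=D_j$ and
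\begin{equation*}
\zeta=\big(\mu(\tau),\,\mu((k+1)W),\,\mu^-((k+1)W),\,S(\tau),\,\ell_0(\tau),\,\ell_1(\tau)\big).
\end{equation*}
In place of (M4), the sender transmits
\begin{enumerate}
\item[(M4$'$)] a fresh garbling of $\Pi$ with the secret input $\zeta$ and, for every $\iota$ and $\sigma\in\{0,1\}$, an IBE encryption to the identity $(j,\iota,\sigma)$ of the label for the value $\sigma$ of the $\iota$-th bit of $D$.
\end{enumerate}

The proposed scheme is as follows.
\begin{itemize}
\item The key $\pk$ consists of $R$ and an IBE public key, and $\mk$ is the IBE master key.
\item The operator draws the $A_i(0)$ and runs \eqref{eq:Adyn} for one period. The key $\ek$ consists of $\Sigma$, the $A_i(0)$, and the identities $(j,\iota,D_{j,\iota})$ with their IBE keys, for all $j<W$ and all $\iota$.
\item The sensors derive the coins of each of the sender's random objects by applying $\PRF$, keyed with the seed, to the name and index of that object and a counter. Hence any sensor can generate any one object in time $\poly$, and all sensors agree on it.
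\item The ciphertext $\Enc_{t,i}(y_i(t))$ consists of (M1) for the $m$ ticks that load $\bfy_i(t)$. The string $\Aux_t$ consists of the garbled decryption circuits and all remaining parts (M1), (M2), (M3), and (M4$'$) of the step. We let $w_0(\tau)=0$ outside the first phase.
\item At each tick, the network decrypts the labels selected by $D_j$, evaluates the garbled $\Pi$ to obtain (M4), and proceeds as in Section~\ref{subsec:reset}, running \eqref{eq:Adyn} alongside. At the end of the step, it evaluates the garbled decryption circuits on the labels it has obtained.
\end{itemize}

The following two theorems show that this scheme solves Problem~\ref{prob}.

\begin{thm}\label{thm:correct}
Under Assumption~\ref{asm:lwe}, the proposed scheme is correct in the sense of Definition~\ref{def:security} for every polynomially bounded profile. Moreover:
\begin{enumerate}
\item The key $\pk$ has size $\poly$, each $\Enc_{t,i}$ takes time $\poly$, and $\Aux_t$ takes time $(d+n_y+n_r)\poly$. None of them depends on $\Sigma$ except through its profile.
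\item Apart from $\Sigma$, the key $\ek$ has size $(n_w+d)\poly$. It is generated in time $(n_w+d)^2\poly$.
\item The network spends time $(n_w+d)(d+n_y+n_r)\poly$ per step.
\end{enumerate}
\end{thm}
\begin{proof}
A wrong output can be recognized efficiently, so replacing $\PRF$ with a random function changes its probability negligibly. By the correctness of IBE and garbling, the network then recovers (M4) at every tick, except with negligible probability. By Proposition~\ref{prop:correct} with $\bar T=\Lambda T$, it obtains the labels selected by $\bfr_i(t)$, again except with negligible probability. The garbled decryption circuit returns $r_i(t)$ by \eqref{eq:decr}.

Each tick costs the sensors $\poly$, because $W$ enters their computation only through arithmetic on indices of $O(\lambda)$ bits. Each tick costs the network $W\cdot\poly$. The operator makes $W^2$ calls to $\Mat$ and generates $3hmW$ IBE keys. The bounds follow from the values of $\Lambda$ and $W$.
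\end{proof}

\begin{thm}\label{thm:secure}
Under Assumption~\ref{asm:lwe}, the proposed scheme is secure in the sense of Definition~\ref{def:security} for every polynomially bounded profile. That is, the view of a network that holds one evaluation key can be simulated from the disclosed output, for adaptively chosen measurements and any polynomially bounded horizon.
\end{thm}
\begin{proof}
We pass from the real experiment to an ideal one in six steps.

1) Replace $\PRF$ with a random function. This is indistinguishable because the seed is used nowhere else.

2) In (M4$'$), replace the label encrypted to $(j,\iota,\sigma)$ with zero whenever $\sigma\ne D_{j,\iota}$. We treat one ciphertext at a time, so that its identity is fixed in advance. If $D_{j,\iota}$ turns out to be $\sigma$, the two experiments coincide and the reduction outputs $0$. Otherwise, the key of this identity is not in $\ek$, and the security of IBE applies.

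3) Only the labels selected by $D_j$ are now used, and $D_j$ is determined before any garbling is sent. Replace each garbling of $\Pi$ and these labels with their simulation from the output (M4).

4) The experiment can now be run by an adversary of Proposition~\ref{prop:secure}, which generates the IBE keys, the keys $\sk_l$, the ciphertexts \eqref{eq:encinput}, and the garbled decryption circuits itself. Replace (M1)--(M4) with the simulated messages of that proposition.

5) For each garbled decryption circuit, only the labels selected by $\bfr_i(t)$ are now used. The ciphertext $\bfr_i(t)$ can be computed as soon as $y(t)$ is chosen, before any message of time $t$ is sent. Replace the garbled circuit and these labels with their simulation from the output, which is $r_i(t)$ by \eqref{eq:decr}. From here on, the experiment takes $r(t)$ directly from \eqref{eq:sys}.

6) The keys $\sk_l$ now occur only in \eqref{eq:encinput}, and the only encryption \emph{of} $\sk_l$ is $\Phi_{l+1}$. For $l=Td,Td-1,\ldots,0$, the ciphertext $\Phi_{l+1}$ is either never sent or already uniform. Hence Assumption~\ref{asm:lwe} allows us to replace all encryptions \emph{under} $\sk_l$ with uniform strings. Adaptivity causes no difficulty, since each plaintext is added to an unused LWE sample.

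In the final experiment, \eqref{eq:encinput} is uniform, and the garbled decryption circuits and their selected labels are simulated from $r(t)$. From these, (M1)--(M4) are simulated as in Proposition~\ref{prop:secure}, and (M4$'$) is formed as in steps 2) and 3). The strings $D_j$ are given by $\ek$. This procedure uses only $\pk$, $\ek$, and $r(0),\ldots,r(t)$, and does not use $T$, so it is the required simulator.
\end{proof}

\begin{rem}
Since the simulator needs no secret, a hybrid argument shows that the same $\pk$ and $\ek$ can serve polynomially many plants with independent seeds. On the other hand, two evaluation keys under the same $\pk$ may open both labels in (M4$'$), so different systems require independent copies of the scheme. The guarantee covers arbitrary corruption of the measurements, but not extraction of the seed from a sensor. It also requires that only one value be encrypted for each $(t,i)$, and that $\Aux_t$, which may be computed beforehand, be released after $y(t)$ is determined. Correctness requires that lost messages be retransmitted.
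\end{rem}

\section{Application to Nonlinear Dynamic Controllers}\label{sec:application}
Consider a digital controller with an anomaly detector,
\begin{equation}\label{eq:controller}
x(t+1)=f(\vartheta,x(t),y(t)),\qquad u(t)=g_u(\vartheta,x(t),y(t)),\qquad \alarm(t)=g_a(\vartheta,x(t),y(t)),
\end{equation}
where $u(t)\in\{0,1\}^{n_u}$ is the plant input and $\alarm(t)\in\{0,1\}$. The circuit of \eqref{eq:controller} is public and has depth $d$ and polynomially bounded size. The string $\vartheta$ is secret and may contain the gains, the plant model, and the thresholds. We let $x(0)=0$. A secret initial state $x^{\mathsf{ini}}$ is covered by including it in $\vartheta$ and storing $x\oplus x^{\mathsf{ini}}$, which adds $O(1)$ to the depth.

The operator draws a key $\sfk\in\{0,1\}^\lambda$ and gives it to the actuator and to one sensor. Let $\bar\vartheta_i$ be the exclusive or of $\vartheta_i$ and the first bit of $\PRF_\sfk(0,i)$. We apply the proposed scheme to the circuit $\Sigma$ that has $\bar\vartheta$ as constants and $(y(t),\sfk,t)$ as its input. It recovers $\vartheta$, performs \eqref{eq:controller}, and outputs $\alarm(t)$ together with
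\begin{equation}\label{eq:command}
\bfu_i(t):=\PRF_\sfk(1,t,i,u_i(t)),\qquad i=1,\ldots,n_u.
\end{equation}
We pad $\Sigma$ so that its profile does not depend on $\bar\vartheta$. The network forwards \eqref{eq:command} to the actuator, once per step. The actuator reads the $i$-th string as the bit $\sigma$ if it equals $\PRF_\sfk(1,t,i,\sigma)$ for exactly one $\sigma$, and rejects it otherwise.

\begin{thm}\label{thm:control}
Suppose that Assumption~\ref{asm:lwe} holds, and that the plant, together with any attack on its measurements, is an efficient algorithm. Then, over any polynomially bounded horizon:
\begin{enumerate}
\item If the network follows the scheme, then the plant input and the alarm are exactly those of the closed loop with the unencrypted controller \eqref{eq:controller}, except with negligible probability.
\item The view of any efficient network, including $\ek$, can be simulated from the circuit of \eqref{eq:controller} and the alarm sequence, without $\vartheta$.
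\item No efficient network can make the actuator accept a bit other than $u_i(t)$, except with negligible probability.
\item The sensors and the actuator together spend time $(d+n_y+n_u)\poly$ per step, independently of the lengths of $x(t)$ and $\vartheta$, and the actuator sends nothing to the network.
\end{enumerate}
\end{thm}
\begin{proof}
The evaluations of $\PRF$ in $\Sigma$ form two parallel stages, so $\Sigma$ has depth $d+\poly$, with $n_y+2\lambda$ input bits and $1+\lambda n_u$ output bits. Hence 4) follows from Theorem~\ref{thm:correct}. The choice of $\sfk$ and $\bar\vartheta$, the plant, the actuator, and the network together form an adversary of Definition~\ref{def:security}. Thus 1) also follows from Theorem~\ref{thm:correct}, because the two strings that the actuator compares against coincide with negligible probability.

For 2) and 3), pass to the ideal experiment by Theorem~\ref{thm:secure}. The simulator depends on $\sfk$ only through $\bar\vartheta$ and \eqref{eq:command}, so the whole experiment can be run with oracle access to $\PRF_\sfk$. Replace this oracle with a random function. Then $\bar\vartheta$ and the strings \eqref{eq:command} are fresh uniform strings. A simulator that draws them itself and generates its own $\pk$ and $\ek$ needs only the circuit and the alarms, which proves 2). When the network sends its strings for time $t$, the value of the random function at $(1,t,i,1-u_i(t))$ is independent of its view. It guesses one of these values with probability at most $Tn_u2^{-\lambda}$ over $T$ steps. Since a wrong acceptance can be recognized efficiently, 3) follows.
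\end{proof}

\begin{rem}
Consider the setting of \cite{JangLeej24}, a linear controller of order $n$ with a cumulative sum detector, implemented in fixed-point arithmetic with word length $\omega$. One step consists of a fixed number of stages of matrix-vector products, rounding, saturation, squaring, and comparison, so $d=O(\log((n+n_y)\omega))=O(\lambda)$. The plant side then spends $\poly$ per measured or actuated bit, \emph{whatever the order of the controller}. Since rounding is part of the circuit, the state matrix need not be an integer matrix \cite{CheoHank18}, and re-encryption at the actuator \cite{KimjShim23} is not used. The same cost bound holds for any nonlinear controller or detector whose update has depth $O(\lambda)$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We have shown that, under LWE with a quasi-polynomial modulus, one evaluation key can disclose the output of any digital dynamic system, and nothing more about its measurements, for any polynomial horizon. The sensors do not know the model, and their cost depends on the system only through its input and output lengths and the depth of one update. The construction steers the masking terms to a form described by one short key and resets them with corrections sent in advance. It yields encrypted nonlinear controllers with secret parameters that disclose only the alarm and whose commands can be verified.

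The result establishes feasibility. The fixed polynomial in \eqref{eq:cost} is very large, because homomorphic evaluations are nested, and we have not implemented the scheme. It remains open to make it practical, to remove the dependence on the depth without circular security, and to determine what can be guaranteed when the secret of a sensor is exposed.

\end{document}
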